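\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\X}{\mathcal X}
\DeclareMathOperator{\osc}{osc}

\title{Stretched-exponential mixing rates for unbiased random switching of cellular flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast a passive scalar in the unit square is mixed when the first $N\ge2$ cellular flows are activated in turn, in identically distributed cycles, with independent amplitudes that are bounded, have densities and have mean zero. The rate is not exponential, because the linearizations of all the flows commute at the corners. Let $\gamma_n$ be the norm of the solution operator after $n$ cycles, from mean-zero $H^1$ data to $(H^1)'$. For every $p>0$ we prove that
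\[
\log\E\gamma_n^p\sim-\tfrac32(\pi\sigma p)^{2/3}n^{1/3},
\]
where $\sigma^2$ is the variance of the strain applied at a corner in one cycle. Almost surely, $\gamma_n=\exp(-n^{1/2+o(1)})$. The same laws hold for the mix-norm of every Lipschitz datum whose deviation from its mean vanishes at most to finite order at some corner, along one of the edges. The upper bounds combine a local spectral gap for pairs of particles with analytic continuation in an artificial damping parameter.
\end{abstract}

\section{Introduction}

This work studies the speed of mixing by switching among the cellular flows of the unit square. Activating a few steady flows in turn is the classical route to chaotic advection (e.g., \cite{Aref}). A simple way to choose the amplitudes is to draw them at random, and on the torus many random stirring protocols are known to mix exponentially (e.g., \cite{BBP,BCG,Coop,NS}). We show that unbiased random switching in the square is strictly slower, and we identify its rate.

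\subsection{Motivation from least action mixing}

Let $\Omega=(0,1)^2$. Hu, Lai and Wu \cite{HLW} consider the system
\begin{equation}\label{transport}
\partial_t\theta+v\cdot\nabla\theta=0,\qquad
v=\sum_{k=1}^Nu_k(t)b_k,\qquad
b_k=\begin{bmatrix}-\sin(k\pi x_1)\cos(k\pi x_2)\\ \cos(k\pi x_1)\sin(k\pi x_2)\end{bmatrix},
\end{equation}
with initial datum $\theta_0$ and control $\mathbf u=(u_1,\dots,u_N)$. They minimize the action $\frac12\int_0^{t_f}\int_\Omega\theta|v|^2$ among controls that reduce the mix-norm by a factor $r$. Their feasibility theorem shows that every $r>0$ can be reached by alternating between $b_1$ and $b_2$. Hu \cite{Hu} extends this to compact families of data and, with other fields, to general domains.

Both results are qualitative. Uniform rates and cost estimates for switching protocols are posed as open problems in \cite{HLW}. For a single steady flow an algebraic rate is available \cite{BCM}, but only for data with zero streamline averages.

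\subsection{Mix-norm}

Following \cite{HLW}, we measure mixing in $\X=(H^1(\Omega))'$. If $\mathcal A=-\Delta+I$ with Neumann boundary conditions, then $\|f\|_\X^2=(\mathcal A^{-1}f,f)$. We write $\bar f$ for the spatial mean and $\Pi f=f-\bar f$. For a given control, the \emph{mixing rate} $\gamma_n$ is the smallest constant such that
\[
\|\theta(n)-\bar\theta_0\|_\X\le\gamma_n\|\theta_0-\bar\theta_0\|_{H^1}
\qquad\text{for all }\theta_0\in H^1(\Omega).
\]

\subsection{Random switching of cellular flows}\label{sec:protocol}

Fix $N\ge2$. Let $s_{j,k}$, for $j\in\mathbb Z$ and $1\le k\le N$, be independent random variables. We assume that the law of $s_{j,k}$ depends only on $k$, and that it has \emph{a density, bounded support and mean zero}. The $j$th cycle $[j-1,j)$ is divided into $N$ equal parts. On the $k$th part, $u_k=Ns_{j,k}$ and the other inputs vanish. If $\Phi_k^s$ denotes the flow of $b_k$, the cycle acts by
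\[
g_j=\Phi_N^{s_{j,N}}\circ\dots\circ\Phi_1^{s_{j,1}},\qquad U_jf=f\circ g_j^{-1},
\]
and $\gamma_n=\|U_n\cdots U_1\Pi\|_{H^1\to\X}$. Set
\begin{equation}\label{kappa}
\sigma^2=\pi^2\sum_{k=1}^Nk^2\,\E s_{1,k}^2,\qquad
\kappa_p=\min_{\lambda>0}\Big(p\lambda+\frac{\pi^2\sigma^2}{2\lambda^2}\Big)=\frac32(\pi\sigma p)^{2/3}.
\end{equation}

We prove that $\E\gamma_n^p=\exp(-(\kappa_p+o(1))n^{1/3})$, while $\gamma_n=\exp(-n^{1/2+o(1)})$ almost surely. The mechanism is as follows. At a corner, every $b_k$ is to first order a multiple of the same strain, so the accumulated strain is a centered random walk. If this walk has range $l$, a patch of area about $e^{-l}$ never leaves the corner. Typically $l$ is of order $\sqrt n$. The moments are dominated by rare realizations with $l$ of order $n^{1/3}$, through the same optimization as in the theorem of Donsker and Varadhan on the range of a random walk \cite{DV}. Most of the work lies in proving that nothing else mixes more slowly.

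Slow mixing caused by no-slip walls is well documented (e.g., \cite{Gou}); here the walls are free-slip. Among rigorous results, Cooperman \cite{Coop} obtains exponential mixing for random shears that share fixed points with noncommuting linearizations. Blumenthal and Zhang \cite{BZ} obtain a polynomial lower bound from a common fixed point at which the derivative is the identity. Our lower bound is of the same kind as theirs. They also point out that existing two-particle methods do not readily give upper bounds in the presence of neutral sets. The corners of the square are neutral on average, and for them we obtain matching upper bounds.

The use of the two-particle motion is standard (e.g., \cite{DKK,BBP,BCG}). Treating high frequencies through the dynamics on the cosphere bundle is an idea from \cite{BFP,DD}, where it gives an essential spectral gap. We use defect measures \cite{Ger,Tar} to prove a gap that is only local, in a sense close to \cite{BIS}. Analytic continuation then turns the local gap into a mixing estimate without losing the constant in the exponent.

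\subsection{Organization}

Section~\ref{sec:rate} states the results and proves the lower bounds. Section~\ref{sec:reduction} reduces the upper bounds to a question about one particle, and Section~\ref{sec:upper} completes their proof. Section~\ref{sec:conclusion} concludes. Two longer lemmas are proved in the Appendix.

Constants $c,C>0$ may change from line to line. They may depend on $N$, the laws of the amplitudes, the initial datum and fixed parameters such as $p$ and $\eta$, but never on $n$.

\section{Mixing rate of the switching protocol}\label{sec:rate}

We use the coordinates $y_i=\log\tan(\pi x_i/2)$, which map $\Omega$ onto $\mathbb R^2$. Then $\cos\pi x_i=-\tanh y_i$, and particles move according to
\begin{equation}\label{yode}
\dot y_1=-\pi\sum_ku_k\frac{\sin k\pi x_1}{\sin\pi x_1}\cos k\pi x_2,\qquad
\dot y_2=\pi\sum_ku_k\cos k\pi x_1\frac{\sin k\pi x_2}{\sin\pi x_2}.
\end{equation}
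The right-hand sides are polynomials in $\tanh y_1$ and $\tanh y_2$. Define
\[
\rho=\min(|y_1|,|y_2|),\qquad \ell=|y_1|+|y_2|,\qquad K_\Lambda=\{\rho\le\Lambda\}.
\]
We call $\ell$ the \emph{depth}. The complement of $K_\Lambda$ consists of four small squares at the corners. Since $dx_i=dy_i/(\pi\cosh y_i)$,
\begin{equation}\label{area}
|\Omega\setminus K_\Lambda|\le2e^{-2\Lambda},\qquad |\{\ell\ge l\}|\le C(1+l)e^{-l}.
\end{equation}
The two \emph{corner strains} are
\[
A^\pm(t)=\pi\sum_k(\pm1)^kk\int_0^tu_k(s)\,ds .
\]
In a quadrant where $y_1y_2$ has sign $\pm$, replacing each $\tanh y_i$ in \eqref{yode} by its sign gives
\begin{equation}\label{corner}
\frac{d|y_1|}{dt}=\dot A^\pm+O(|\mathbf u|e^{-2\rho}),\qquad
\frac{d|y_2|}{dt}=-\dot A^\pm+O(|\mathbf u|e^{-2\rho}).
\end{equation}

\begin{definition}
A datum $\theta_0$ satisfies condition {\rm(B)}, with order $d\ge0$, if it is Lipschitz and there are a corner $x_*$ and an edge ending at $x_*$ such that
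\[
|\theta_0(x)-\bar\theta_0|\ge c|x-x_*|^d\qquad\text{for all $x$ on that edge near $x_*$.}
\]
\end{definition}

This holds for every datum that is real analytic on $\overline\Omega$ and is not identically equal to its mean on the boundary. The two data simulated in \cite{HLW} satisfy it with $d=0$ and $d=1$. Our first result applies to every control, random or not.

\begin{proposition}[Trapping at a corner]\label{prop:trap}
Let $\theta_0$ satisfy {\rm(B)}. There are $c>0$ and a choice of $A$ among $\pm A^+,\pm A^-$ such that, for every locally integrable control and every $t>0$,
\begin{equation}\label{trap}
\|\theta(t)-\bar\theta_0\|_\X\ge\frac{c}{(1+L)^{1+2d}}
\exp\Big(-M_+-\big|A(t)-\tfrac12M_+\big|-(2+3d)M_-\Big),
\end{equation}
where $L=\int_0^t|\mathbf u|$ and $M_\pm=\max_{[0,t]}(\pm A)$.
\end{proposition}

\begin{proof}
Near $x_*$, write $a,a'$ for $|y_1|,|y_2|$, ordered so that the distance to the edge in (B) is comparable to $e^{-a'}$. The distance to $x_*$ along that edge is then comparable to $e^{-a}$. Choose $A$ so that $\dot a=\dot A$ and $\dot a'=-\dot A$ up to the errors in \eqref{corner}. For a large constant $C_0$, put
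\[
\lambda=C_0+\tfrac12\log(1+L),\qquad a_0=M_-+\lambda,\qquad a_0'=M_++\lambda+da_0 .
\]
Let $R$ be the rectangle $|a-a_0-A(t)|\le1$, $|a'-a_0'+A(t)|\le1$.

Follow a point of $R$ backward from time $t$. As long as
\[
|a(s)-a_0-A(s)|\le2\quad\text{and}\quad|a'(s)-a_0'+A(s)|\le2,
\]
we have $\rho\ge\lambda-2$, so the accumulated error in \eqref{corner} is at most $CLe^{-2\lambda}<1$. These inequalities therefore persist down to $s=0$. By (B), with one fixed sign,
\[
\pm(\theta(t)-\bar\theta_0)\ge ce^{-da_0}-Ce^{-a_0'}\ge\tfrac c2e^{-da_0}\qquad\text{on }R.
\]
In the original coordinates, $R$ has area comparable to $e^{-a_0-a_0'}$ and aspect ratio comparable to $e^{|a_0-a_0'+2A(t)|}$. A nonnegative bump function adapted to $R$ has integral comparable to the area, and $H^1$ norm at most $C$ times the square root of the aspect ratio. Testing against it gives
\[
\|\theta(t)-\bar\theta_0\|_\X\ge c\exp\big(-(1+d)a_0-a_0'-\tfrac12|a_0-a_0'+2A(t)|\big),
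\]
which implies \eqref{trap}.
\end{proof}

For example, the inputs $u_k=\sin(\omega_kt)$ suggested as benchmarks in \cite{HLW} have bounded corner strains. For any frequencies, they leave a mix-norm of at least $c(1+t)^{-1-2d}$ for data satisfying (B). For random switching, the corner bound determines the rate.

\begin{theorem}[Mixing rate of unbiased switching]\label{thm:main}
Consider the protocol of Section~\ref{sec:protocol}.
\begin{enumerate}
\item[(i)] For every $p>0$, $\displaystyle\lim_{n\to\infty}n^{-1/3}\log\E\gamma_n^p=-\tfrac32(\pi\sigma p)^{2/3}$.
\item[(ii)] For every $\eta>0$, almost surely, for all sufficiently large $n$,
\[
\exp\big(-C\sqrt{n\log\log n}\,\big)\le\gamma_n\le\exp\big(-n^{1/2-\eta}\big).
\]
\end{enumerate}
If $\theta_0$ satisfies {\rm(B)}, both statements also hold with $\|\theta(n)-\bar\theta_0\|_\X$ in place of $\gamma_n$.
\end{theorem}

\begin{corollary}[Cost of unbiased switching]
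Let $\theta_0\ge0$ satisfy {\rm(B)}, and let $n(r)$ be the first $n$ with $\|\theta(n)-\bar\theta_0\|_\X\le r\|\theta_0-\bar\theta_0\|_\X$. Almost surely, as $r\to0$, we have $n(r)=(\log\frac1r)^{2+o(1)}$. When these cycles are rescaled linearly to $[0,t_f]$, their action is $(\log\frac1r)^{4+o(1)}/t_f$.
\end{corollary}

\begin{proof}
The first claim follows from (ii). Since $\theta(t)$ is a rearrangement of $\theta_0$ and $b_k\ne0$ almost everywhere, $\int\theta|b_k|^2$ stays between two positive constants. The action of $n$ rescaled cycles is therefore comparable to $(n/t_f)\sum_{j=1}^n\sum_ks_{j,k}^2$. Apply the law of large numbers.
\end{proof}

At integer times, $A^+$ and $A^-$ are centered random walks with bounded steps of variance $\sigma^2$. We use three standard facts about such a walk $A$. Here $\osc$ denotes the maximum minus the minimum over integer times.
\begin{enumerate}
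\item[(R1)] For $D\ge1$, $m\ge1$ and $a\in\mathbb R$, both $\Prob(\min_{0\le j\le m}A(j)\ge-D)$ and $\Prob(|A(m)-a|\le D)$ are at most $CD/\sqrt m$. These follow from the gambler's ruin estimate \cite[Section 5.1]{LL} and the Berry--Esseen theorem.
\item[(R2)] For large $n$, with probability at least $1-n^{-3}$, every interval of $m$ steps in $[0,n]$ satisfies $\osc A^\pm\le\sqrt m\log n$, and also $\osc A^\pm\ge\sqrt m/\log n$ if $m\ge\log^3n$. The first bound follows from Hoeffding's inequality. For the second, split the interval into $\lfloor\log^2n\rfloor$ pieces and apply the central limit theorem to each.
\item[(R3)] (Mogul'skii \cite{Mog}.) Let $f_1<f_2$ be continuous on $[0,1]$, with $f_1(0)<0<f_2(0)$. If $l\to\infty$ and $l^2/m\to0$, then
\[
\frac{l^2}m\log\Prob\Big(f_1(\tfrac jm)\le\frac{A(j)}l\le f_2(\tfrac jm),\ 0\le j\le m\Big)\to-\frac{\pi^2\sigma^2}2\int_0^1\frac{dt}{(f_2-f_1)^2}.
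\]
Covering by finitely many corridors of width slightly larger than $l$ gives
\[
\Prob(\osc_{[0,m]}A\le l)\le\exp\big(-(1-o(1))\pi^2\sigma^2m/(2l^2)\big).
\]
\end{enumerate}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
It suffices to treat a datum satisfying (B). We have $L\le Cn$, and $A$ varies by at most $C$ within a cycle. The lower bound in (ii) thus follows from \eqref{trap} and the law of the iterated logarithm.

For (i), let $l=(\pi^2\sigma^2n/p)^{1/3}$ and fix a small $\eta>0$. Choose $f_1,f_2$ as in (R3) with
\[
-\eta\le f_1<f_2\le1,\qquad f_1(1)=\tfrac12-\eta,\qquad f_2(1)=\tfrac12+\eta,\qquad\int_0^1(f_2-f_1)^{-2}\le1 .
\]
If the walk stays in this corridor up to time $n$, then $M_+\le l+C$, $M_-\le\eta l+C$ and $|A(n)-l/2|\le\eta l$. The function $M\mapsto M+|A(n)-M/2|$ is increasing, so the right side of \eqref{trap} is at least $e^{-(1+(4+3d)\eta)l}$ for large $n$. Hence
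\[
\log\E\|\theta(n)-\bar\theta_0\|_\X^p\ge-(1+(4+3d)\eta)pl-(1+o(1))\frac{\pi^2\sigma^2n}{2l^2}.
\]
Divide by $n^{1/3}$, and let $n\to\infty$ and then $\eta\to0$.
\end{proof}

\section{Reduction to a single particle}\label{sec:reduction}

Functions are now allowed to be complex valued. On $L^2(\Omega^2)$ define
\[
V_k(s)F(x,x')=F(\Phi_k^{-s}x,\Phi_k^{-s}x'),\qquad
\mathcal E(F)=\max_{k=1,2}\ \sup_{|s|\le1}\|V_k(s)F-F\| .
\]
The following lemma contains all that we need about the dynamics away from the corners. It is proved in Appendix~\ref{app:gap}.

\begin{lemma}[Local spectral gap]\label{lem:gap}
If $F\in L^2(\Omega^2)$ and $\int_\Omega F(x,\cdot)\,dx=0$, then
\[
\|F\|_{L^2(K_\Lambda\times\Omega)}\le C\Lambda^2\mathcal E(F)\qquad\text{for all }\Lambda\ge1 .
\]
\end{lemma}

Fix a large horizon $n$, and set
\[
\Lambda=\log^2n,\qquad K=K_\Lambda,\qquad\beta=\Lambda^{-5}.
\]
A \emph{trajectory} is a sequence $X_j=g_j(X_{j-1})$ in $\Omega$. A \emph{visit} is a time $j$ with $X_j\in K$. Sets of trajectories are measured by the area of their positions at any one time. For $0\le i\le j\le n$ put
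\[
\delta_{i,j}=\int_\Omega(1-\beta^2)^{\#\{\text{visits in }(i,j]\}}\,dX_i .
\]
This quantity is small unless many particles rarely leave the corners. Finally, define
\begin{equation}\label{renewal}
\alpha_0=1,\qquad\alpha_j=\sum_{i=0}^{j-1}\alpha_i\min(e^{-\Lambda},\delta_{i,j}),\qquad Z_n=\sum_{i=0}^n\alpha_i\delta_{i,n}.
\end{equation}
Note that $Z_n\le(1+e^{-\Lambda})^n\le2$.

\begin{proposition}[Visits produce mixing]\label{prop:reduction}
There are numbers $h_n\to0$ and random variables $Y_n\ge0$ with $\E Y_n^2\le C$ such that, for each $\eta\in(0,1)$ and all large $n$,
\[
\gamma_n\le C\,Z_n^{1-\eta}\,Y_n^{h_n}.
\]
\end{proposition}

\begin{proof}
For $z\in\mathbb C$, let $D_z$ denote multiplication by $z$ on $K$ and by $1$ elsewhere. Consider the operator-valued polynomial
\[
T(z)=(\Pi D_zU_n)\cdots(\Pi D_zU_1)\Pi .
\]
Then $\gamma_n=\|T(1)\|_{H^1\to\X}$. We show that $T$ is bounded near $z=1$ and small on a real segment just to the left of $1$.

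\emph{Step 1: the disc $|z|\le1+\beta$.} Let $P_k=\E V_k(s_{1,k})$ and $P=P_N\cdots P_1=\E(U_1\otimes U_1)$. Since $s_{1,k}$ is bounded and has a density, its characteristic function $\phi_k$ satisfies
\[
|e^{is\xi}-1|^2+|\phi_k(\xi)-1|^2\le C\min(1,\xi^2)\le C\big(1-|\phi_k(\xi)|^2\big),\qquad|s|\le1,\ \xi\in\mathbb R .
\]
Let $F$ have mean zero in each variable. Put $F_k=P_k\cdots P_1F$ and
\[
\Delta^2=\|F\|^2-\|PF\|^2=\sum_k\big(\|F_{k-1}\|^2-\|F_k\|^2\big).
\]
The spectral theorem for $V_k$ gives $\|V_k(s)F_{k-1}-F_{k-1}\|+\|F_k-F_{k-1}\|\le C\Delta$ for $|s|\le1$. Hence $\mathcal E(PF)\le C\Delta$. The function $PF$ also has mean zero in each variable, so Lemma~\ref{lem:gap} applies to it in both variables. For large $n$ we obtain
\[
\|(D_z\otimes D_{\bar z})PF\|^2\le\|PF\|^2+C\beta\Lambda^4\Delta^2\le\|F\|^2 .
\]
By independence,
\[
\E[T(z)\otimes T(\bar z)]=\big[(\Pi\otimes\Pi)(D_z\otimes D_{\bar z})P\big]^n(\Pi\otimes\Pi),
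\]
and this operator is therefore a contraction.

Let $e_a$ be a real orthonormal eigenbasis of $\mathcal A$, with eigenvalues $\lambda_a$. In two dimensions, $G=\sum_a\lambda_a^{-1}e_a\otimes e_a$ belongs to $L^2(\Omega^2)$. Bounding the operator norm by the Hilbert--Schmidt norm gives
\begin{equation}\label{disc}
\E\|T(z)\|_{H^1\to\X}^2\le\E\sum_{a,a'}\frac{|(T(z)e_a,e_{a'})|^2}{\lambda_a\lambda_{a'}}
=\big(\E[T(z)\otimes T(\bar z)]G,G\big)\le\|G\|^2 .
\end{equation}

\emph{Step 2: the segment $0\le z\le1-\beta^2$.} Let $q_0$ have mean zero and $|q_0|\le1$, and define $q_j=\Pi D_zU_jq_{j-1}$. Let $a_j$ be the mean of $D_zU_jq_{j-1}$. Write $W_{i,j}=D_zU_j\cdots D_zU_{i+1}$, with $W_{j,j}=I$. Then
\[
q_j=W_{0,j}q_0-\sum_{i=1}^ja_iW_{i,j}1 .
\]
Since $U_jq_{j-1}$ has mean zero,
\[
a_j=(1-z)\int_{\Omega\setminus K}U_jq_{j-1}
=(1-z)\int_{\Omega\setminus K}\Big(W_{0,j}q_0-\sum_{i=1}^{j-1}a_iW_{i,j}1\Big).
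\]
We have $0\le W_{i,j}1\le1$, $\int W_{i,j}1\le\delta_{i,j}$, $|W_{0,j}q_0|\le W_{0,j}1$ and $|\Omega\setminus K|\le e^{-\Lambda}$. Induction gives $|a_j|\le\alpha_j$, and so $\|q_n\|_{L^1}\le Z_n$.

Thus $T(z)$ has norm at most $2Z_n$ from $L^\infty$ to $L^1$. It is also a contraction on $L^2$. By the Riesz--Thorin theorem, its norm from $L^{4/\eta}$ to the dual of that space is at most $(2Z_n)^{1-\eta/2}$. Since $H^1\subset L^{4/\eta}$,
\begin{equation}\label{segment}
\|T(z)\|_{H^1\to\X}\le CZ_n^{1-\eta/2}.
\end{equation}

\emph{Step 3: continuation to $z=1$.} Consider the disc $|z-1|<\beta$ with the slit $(1-\beta,1-\beta^2]$ removed. Seen from $1$, the circle has harmonic measure $h_n=\frac4\pi\arctan\sqrt\beta$, which tends to zero. Let $Y_n^2$ be the average of $\|T(z)\|^2_{H^1\to\X}$ over the circle with respect to normalized harmonic measure. By \eqref{disc}, $\E Y_n^2\le C$. The function $\log\|T(z)\|_{H^1\to\X}$ is subharmonic, so \eqref{segment} and Jensen's inequality give
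\[
\gamma_n\le\big(CZ_n^{1-\eta/2}\big)^{1-h_n}Y_n^{h_n}.
\]
Since $Z_n\le2$, the claim follows once $h_n\le\eta/2$.
\end{proof}

The next lemma transfers bounds on $\delta_{i,j}$ to $Z_n$.

\begin{lemma}\label{lem:renewal}
Let $\|\cdot\|_*$ be either $(\E|\cdot|^p)^{1/\max(p,1)}$ or the absolute value at a fixed realization. Let $\varphi\ge0$ be subadditive with $\varphi(0)=0$. Suppose that for all $0\le i<j\le n$, either $\varphi(j-i)\le C$ or $\|\delta_{i,j}\|_*\le n^{-1}e^{-\varphi(j-i)}$. Then $\|Z_n\|_*\le Cne^{-\varphi(n)}$ for large $n$.
\end{lemma}

\begin{proof}
The functional $\|\cdot\|_*$ is subadditive. It is multiplicative on each term of \eqref{renewal}, because $\alpha_i$ depends only on the cycles up to $i$ and $\delta_{i,j}$ only on later ones. Since $\delta_{i,j}\le1$ and $e^{-\Lambda}$ decays faster than any power of $n$,
\[
e^{\varphi(j-i)}\|\min(e^{-\Lambda},\delta_{i,j})\|_*\le n^{-1},\qquad e^{\varphi(j-i)}\|\delta_{i,j}\|_*\le C .
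\]
The first bound gives $\|\alpha_j\|_*\le e^{-\varphi(j)}$ by induction. The second then gives the claim.
\end{proof}

\section{Moment and almost sure upper bounds}\label{sec:upper}

By \eqref{yode}, one cycle moves $y$ by at most $C$. Since $ne^{-\Lambda}\to0$, equation \eqref{corner} has the following consequence for large $n$.
\begin{enumerate}
\item[(F)] Suppose a trajectory is outside $K_{\Lambda/2}$ at the times $i,\dots,j-1$, where $j-i\le n$. Then it stays in one quadrant on $[i,j]$. The increments of $|y_1|$ and of $-|y_2|$ on this interval agree with those of the corresponding walk $A^\pm$, up to an error of at most $1$.
\end{enumerate}
One step after a visit we have $\rho\le\Lambda+C$. To stay outside $K$, the smaller of $|y_1|,|y_2|$ must then never drop by more than $C$. By (F) and (R1), for a fixed starting point and conditionally on the past up to a visit,
\begin{equation}\label{return}
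\Prob(\text{no visit in the next $m$ steps})\le C/\sqrt m,\qquad1\le m\le n .
\end{equation}

\begin{lemma}\label{lem:moment}
Let $p>0$ and $\kappa<\kappa_p$. For large $n$ and all $\sqrt n\le m\le n$, we have $\E\delta_{0,m}^p\le e^{-\kappa m^{1/3}}$.
\end{lemma}

\begin{proof}
We first discard two classes of trajectories. Those with more than $\nu=\lfloor m^{2/5}\rfloor$ visits in $(0,m]$ contribute at most $e^{-\beta^2\nu}$ to $\delta_{0,m}$.

Call a visit a \emph{departure} if no visit follows within $m^{1/4}$ steps, and let $J=\lceil m^{1/3}/\sqrt{\log m}\,\rceil$. Let $S$ be the set of trajectories with at least $J$ departures among their first $\nu$ visits after time $0$. By Fubini's theorem, the strong Markov property and \eqref{return},
\[
\E|S|\le\binom\nu J(Cm^{-1/8})^J\le(C\nu m^{-1/8}/J)^J\le m^{-J/20}.
\]
Also $\E|S|^p\le(\E|S|)^{\min(p,1)}$. So the $p$th moments of both contributions are smaller than $e^{-Mm^{1/3}}$ for any fixed $M$, once $n$ is large.

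For each remaining trajectory, cutting after every departure divides the visits in $(0,m]$ into at most $J$ groups. Each group spans at most $\nu m^{1/4}\le m^{13/20}$ steps. Take $Q=\lfloor m/B\rfloor$ consecutive blocks of length $B=\lceil m^{2/3}\log^{1/4}m\rceil$ in $[0,m]$. A group meets at most two blocks, so at least $Q-2J-1=(1-o(1))Q$ blocks contain no visit.

Let $G_l$ be the event that on each of at least $Q-2J-1$ blocks, one of the walks $A^\pm$ has oscillation at most $l+2$. By (F), $G_l$ occurs whenever some remaining trajectory has depth at most $l$ throughout $[0,m]$. If $l$ is a fixed positive multiple of $m^{1/3}$, then $l^2/B\to0$. There are at most $4^Q=e^{o(m^{1/3})}$ choices of blocks and walks. Independence of the blocks and (R3) therefore give
\[
\Prob(G_l)\le\exp\Big(-(1-o(1))\frac{\pi^2\sigma^2m}{2l^2}\Big).
\]

Fix $\eta>0$ and an integer $M>\kappa_p/(p\eta)$, and set $l_i=i\eta m^{1/3}$. By \eqref{area} and area preservation, the trajectories that reach depth $l_i$ in $[0,m]$ have measure at most $Cm^2e^{-l_i}$, for every realization. Sorting by maximal depth, we see that the remaining trajectories have measure at most
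\[
Cm^2\Big(e^{-l_M}+\sum_{i=1}^Me^{-l_{i-1}}\mathbf 1_{G_{l_i}}\Big).
\]
By \eqref{kappa}, the $p$th moment of this expression is at most $\exp(-(\kappa_p-p\eta-o(1))m^{1/3})$. Choose $\eta$ small.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}(i)]
Let $0<\kappa<\kappa_p$ and $\bar p=\max(p,1)$. The function
\[
\varphi(m)=(\kappa/\bar p)\min(m^{1/3},m/\sqrt n)
\]
is concave, hence subadditive, and it is bounded for $m\le\sqrt n$. Lemma~\ref{lem:moment}, used with a constant between $\kappa$ and $\kappa_p$, verifies the hypothesis of Lemma~\ref{lem:renewal}. Thus $\E Z_n^p\le(Cn)^{\bar p}e^{-\kappa n^{1/3}}$. Proposition~\ref{prop:reduction} and H\"older's inequality give
\[
\E\gamma_n^p\le C(\E Z_n^p)^{1-\eta}\big(\E Y_n^{ph_n/\eta}\big)^\eta .
\]
The last factor is bounded once $ph_n/\eta\le2$. Let $n\to\infty$, and then $\eta\to0$ and $\kappa\to\kappa_p$.
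\end{proof}

The almost sure bound needs more. A typical particle at depth $l$ makes about $l$ visits in $l^2$ steps. We must exclude even very small sets of particles that pass from corner to corner with far fewer visits. The following lemma does this for all trajectories at once. It is proved in Appendix~\ref{app:visits}.

\begin{lemma}[Every trajectory makes many visits]\label{lem:visits}
Fix $0<\eta<1/20$. For large $n$, the following holds with probability at least $1-n^{-2}$. For every trajectory and every integer time $t$ such that $l=\lceil\ell(X_t)\rceil\ge n^{3\eta}$ and $I=[t,t+l^2n^\eta]\subset[0,n]$, there are more than $ln^{-2\eta}$ visits in $I$.
\end{lemma}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}(ii)]
Work on the events of Lemma~\ref{lem:visits} and (R2). Let $0\le i<j\le n$ with $m=j-i\ge n^{10\eta}$, and put $l_*=\lfloor\sqrt m\,n^{-\eta}\rfloor\ge n^{3\eta}$. The trajectories whose depth exceeds $l_*$ somewhere in $[i,j]$ have measure at most $Cn^2e^{-l_*}$.

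Consider any other trajectory and a time $t\in(i,i+m/2]$. If $\lceil\ell(X_t)\rceil\ge n^{3\eta}$, apply Lemma~\ref{lem:visits}. If not, (F) and (R2) force a visit in $[t,t+n^{7\eta}]$. In both cases $t$ begins an interval of length at most $m/2$ in which the proportion of visits is at least $n^{-4\eta}/(2l_*)$. Concatenating such intervals gives at least $\sqrt m\,n^{-3\eta}/5$ visits in $(i,j]$. Hence
\[
\delta_{i,j}\le Cn^2e^{-l_*}+\exp\big(-\beta^2\sqrt m\,n^{-3\eta}/5\big)\le\exp\big(-\sqrt m\,n^{-4\eta}\big).
\]
Lemma~\ref{lem:renewal} with $\varphi(m)=\sqrt m\,n^{-5\eta}$ yields $Z_n\le Cn\exp(-n^{1/2-5\eta})$. Moreover, $\Prob(Y_n>n)\le Cn^{-2}$. Since $\eta$ is arbitrarily small, Proposition~\ref{prop:reduction} and the Borel--Cantelli lemma complete the proof.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Unbiased random switching of cellular flows mixes all $H^1$ data with a single protocol, at a rate set by the corners. To leading order in the exponent, the moments of this rate depend on the protocol only through the variance $\sigma^2$ of the corner strain. Adding modes or enlarging the amplitudes changes $\sigma$, but not the exponents $1/3$ and $1/2$. For control design, Proposition~\ref{prop:trap} shows that a bounded control can mix exponentially only if the range of its corner strain grows linearly in time.

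We have not determined the almost sure rate within the factor $n^{o(1)}$ left in the exponent of Theorem~\ref{thm:main}(ii). Our upper bounds also do not cover amplitudes with discrete laws.

\section{Appendix}

\subsection{The local spectral gap}\label{app:gap}

We first establish two facts about $b_1$ and $b_2$. In a cell of $b_k$, the streamline $|\sin k\pi x_1\sin k\pi x_2|=h$, with $0<h<1$, has period
\[
\frac4{k\pi}\int_0^{\pi/2}(\cos^2\psi+h^2\sin^2\psi)^{-1/2}\,d\psi .
\]
This has a strictly negative derivative in $h$. In action-angle coordinates the flow is therefore
\begin{equation}\label{twist}
(h,\vartheta)\mapsto(h,\vartheta+s\omega(h)),\qquad\omega'(h)\ne0 .
\end{equation}

\begin{lemma}\label{lem:ergodic}
A measurable function on $\Omega^2$ that is invariant under $V_1$ and $V_2$ is constant almost everywhere.
\end{lemma}

\begin{proof}
By truncation we may assume that the function is bounded. For $k=1,2$, expand it on each product of two cells of $b_k$ in a Fourier series in the two angles. For $(m,m')\ne(0,0)$, \eqref{twist} gives $m\omega(h)+m'\omega(h')\ne0$ almost everywhere, so the corresponding coefficient vanishes. The function is thus invariant under $\Phi_k^s$ in each variable separately. By \cite[Lemma 7.3]{HLW}, the only functions in $L^2(\Omega)$ invariant under both $\Phi_1^s$ and $\Phi_2^s$ are constants.
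\end{proof}

The fields $b_k$ are defined on the whole plane, and their flows preserve $\mathcal O=\mathbb R^2\setminus\mathbb Z^2$. They act on the cosphere bundle $S^*\mathcal O$, whose points $(x,\xi)$ are nonzero covectors up to positive multiples.

\begin{lemma}\label{lem:nomeasure}
Let $\mu$ be a nonnegative Radon measure on $S^*\mathcal O$, supported over $\overline\Omega$ and invariant under the flows of $b_1$ and $b_2$. Then $\mu=0$.
\end{lemma}

\begin{proof}
On an open edge, the flow of $b_2$ contracts every compact set to the midpoint in one direction of time. So the mass of $\mu$ over that edge lies over the midpoint. Since $b_1$ moves the midpoint along the edge, this mass is zero.

Inside a cell of $b_k$, closed annuli of streamlines are invariant and carry finite mass. If $\xi\cdot b_k\ne0$, then $\xi_\vartheta\ne0$, and \eqref{twist} changes $\xi_h/\xi_\vartheta$ by $-s\omega'(h)$. Such a point is not recurrent. By Poincar\'e's recurrence theorem, $\xi\cdot b_k=0$ on the support of $\mu$ over the open cells of $b_k$, for $k=1,2$.

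As computed in \cite{HLW},
\[
\det(b_1,b_2)=2\sin\pi x_1\sin\pi x_2\,(\cos^2\pi x_2-\cos^2\pi x_1).
\]
Hence the support of $\mu$ over $\Omega$ projects into the two diagonals and the two midlines. This projection is invariant under $b_1$, and no closed streamline of $b_1$ lies in these four segments. So $\mu$ is a finite measure on the circle of directions at the center. There $b_1$ generates rotations, which forces $\mu$ to be uniform. But $Db_2=\operatorname{diag}(-2\pi,2\pi)$ at the center, and its flow preserves no nonzero uniform measure on directions.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Regard $F$ as a function of $x$ with values in $\mathcal H=L^2(\Omega)$, and let $f(x)=\|F(x)\|_{\mathcal H}$. Since the action in the second variable is unitary,
\[
\|f\circ\Phi_1^j-f\|_{L^2}\le|j|\,\mathcal E(F),\qquad j\in\mathbb Z.
\]
Under $b_1$ we have $\dot y=\pi(\tanh y_2,-\tanh y_1)$. In one direction of time, $\rho$ decreases at speed at least $\pi\tanh1>1$ until it reaches $1$. Its speed never exceeds $\pi$. Each point of $K_\Lambda$ therefore lies in $K_3$ at some integer time $j$ with $|j|\le\Lambda+1$. Summing over $j$ gives
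\begin{equation}\label{spread}
\|f\|_{L^2(K_\Lambda)}\le C\Lambda^2\big(\|f\|_{L^2(K_3)}+\mathcal E(F)\big).
\end{equation}
It remains to show that $\|f\|_{L^2(K_3)}\le C\mathcal E(F)$. Suppose not. Then there are $F_m$ with $\int F_m\,dx=0$, $\|f_m\|_{L^2(K_3)}=1$ and $\mathcal E(F_m)\to0$. By \eqref{spread} and \eqref{area},
\begin{equation}\label{tails}
\|f_m\|_{L^2(K_\Lambda)}\le C\Lambda^2,\qquad\|f_m\|_{L^1(K_{\Lambda+1}\setminus K_\Lambda)}\le C\Lambda^2e^{-\Lambda}\qquad(\Lambda\ge1).
\end{equation}

\emph{Low frequencies.} Let $R_m(x,x')=(F_m(x),F_m(x'))_{\mathcal H}$, so that $|R_m|\le f_m\otimes f_m$. By \eqref{tails}, a subsequence converges weakly in $L^1(\Omega^2)$ to some $R$. For $k=1,2$ and $|s|\le1$,
\[
\|V_k(s)R_m-R_m\|_{L^1}\le2\|f_m\|_{L^1}\mathcal E(F_m)\to0 .
\]
Thus $R$ is constant by Lemma~\ref{lem:ergodic}. Since $\iint R_m=0$, we get $R=0$. For every bounded function $\phi$ it follows that
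\[
\Big\|\int\phi F_m\,dx\Big\|_{\mathcal H}^2=\iint\phi(x)\overline{\phi(x')}R_m(x,x')\,dx\,dx'\to0 .
\]
Extend $F_m$ by zero outside $\Omega$. The sequence is bounded in $L^2_{\rm loc}(\mathcal O;\mathcal H)$. By finite-rank approximation,
\begin{equation}\label{compact}
\|(T\otimes I)\chi F_m\|\to0
\end{equation}
for every $\chi\in C_c^\infty(\mathcal O)$ and every compact operator $T$ on $L^2(\mathbb R^2)$.

\emph{High frequencies.} We follow the construction of defect measures in \cite{Ger,Tar}. Let $B$ be a scalar classical pseudodifferential operator of order zero, with kernel compactly supported in $\mathcal O\times\mathcal O$. Such operators of order $-1$ are compact. By \eqref{compact}, the limiting behavior of $((B\otimes I)F_m,F_m)$ depends only on the principal symbol $\sigma_B$. By G\aa rding's inequality and \eqref{compact}, its limit points are nonnegative when $\sigma_B\ge0$. A diagonal extraction and the Riesz representation theorem give a nonnegative Radon measure $\mu$ on $S^*\mathcal O$ such that
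\[
((B\otimes I)F_m,F_m)\to\int\sigma_B\,d\mu\qquad\text{for all such }B.
\]
This measure is supported over $\overline\Omega$. Taking for $B$ a nonnegative cutoff equal to $1$ on $K_3$ shows that $\mu\ne0$.

Replacing $F_m$ by $V_k(s)F_m$, with $k=1,2$, does not change the limit, because $\mathcal E(F_m)\to0$. On the other hand, the unitary action on $\mathcal H$ cancels in the inner product, so this replacement amounts to conjugating $B$ by $\Phi_k^s$. Conjugation transports the principal symbol by the induced flow on $S^*\mathcal O$. Hence $\mu$ is invariant, contradicting Lemma~\ref{lem:nomeasure}.
\end{proof}

\subsection{Visits of exceptional trajectories}\label{app:visits}

\begin{proof}[Proof of Lemma~\ref{lem:visits}]
Fix an integer $l\in[n^{3\eta},\sqrt n]$. It suffices to bound the probability of failure for this $l$ by $Cn^{-3}$. Set
\[
\nu=\lfloor ln^{-2\eta}\rfloor,\qquad\tau=\lceil l^2n^{-2\eta}\rceil,\qquad w=l^2/\log^4n,\qquad J=\lceil10/\eta\rceil .
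\]
Suppose that the event in (R2) occurs and that some trajectory with $\lceil\ell(X_t)\rceil=l$ has at most $\nu$ visits in $I$. By (F), its depth stays within $C\nu$ of $l$ on $I$.

Call $j\in I$ an \emph{inner visit} if $X_j\in K_{\Lambda/2}$. Divide time into \emph{slots} $[i\tau,(i+1)\tau)$, and call a slot \emph{occupied} if it contains an inner visit. We first show that the occupied slots are sparse. We then show that the walks $A^\pm$ are very unlikely to admit such a sparse pattern.

\emph{Step 1. Outside an event of probability $n^{-3}$, for every inner visit $t_0$, the inner visits in the window $[t_0,t_0+w]\cap I$ lie in at most $4J$ slots.}

Suppose that $|y_1(X_{t_0})|\le\Lambda/2$; the other case is the same. Apply (F) and (R2) to each excursion of $|y_1|$ above $\Lambda$. This shows that throughout the window
\[
|y_1|\le\Lambda+C+\sqrt w\log n<l/4,\qquad|y_2|\ge l/2 .
\]
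So the trajectory stays near one edge. Let $f_j\colon\mathbb R\to\mathbb R$ be the restriction of $g_j$ to that edge, in the coordinate $y_1$. It is an increasing diffeomorphism. By \eqref{yode} and Gr\"onwall's inequality, in the window,
\[
f_j'(y)\le1+Ce^{-2|y|},\qquad|y_1(X_j)-f_j(y_1(X_{j-1}))|\le Ce^{-l}.
\]
Let $\xi_j=f_j(\xi_{j-1})$ be the edge orbit with $\xi_{t_0}=y_1(X_{t_0})$. While the error $|\xi_j-y_1(X_j)|$ is at most $1$, it is amplified by at most $C$ at a visit and by at most $1+Ce^{-2\Lambda}$ at other times. By induction, it stays below $nC^{\nu+1}e^{-l}<1$ in the window.

Next we replace $\xi$ by a member of a small family. A \emph{grid orbit} is an edge orbit that passes through an integer in $[-n,n]$ at an integer \emph{base time} in $[0,n]$. On the four edges there are at most $Cn^2$ grid orbits. Orbits on one edge are totally ordered. Among the orbits passing through $\lfloor\xi_s\rfloor$ at a time $s$ of the window, let $\zeta$ be the highest. Then $\lfloor\xi_j\rfloor\le\zeta_j\le\xi_j$ in the window, and so $|\zeta_j-y_1(X_j)|\le2$.

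Call $j$ a \emph{return} of $\zeta$ if $|\zeta_j|\le\Lambda-2$. In the window, each inner visit is a return and each return is a visit. The inner visits in the window are therefore among the first $\nu$ returns counted forward, or the first $\nu$ counted backward, from the base time of $\zeta$.

Now fix an edge, a base time and an integer starting point. The forward grid orbit is a Markov chain. The proof of \eqref{return} applies to the time $H$ between two of its returns, and gives $\E\min(H,\tau)\le C\sqrt\tau$ conditionally on the past. By Markov's inequality, the probability that a return is followed by fewer than $\nu$ returns within $\tau$ steps is at most
\[
C\nu/\sqrt\tau\le Cn^{-\eta}.
\]
After each such failure, restart at the first return after those $\tau$ steps. By the strong Markov property, the first $\nu$ returns are covered by $J$ intervals of length $\tau$, except with probability $(Cn^{-\eta})^J\le Cn^{-10}$. The same argument applies backward, with the independent maps $f_j^{-1}$. Each interval meets at most two slots, so a union bound over the grid orbits proves Step 1.

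\emph{Step 2. The occupied slots form an unlikely chain.}

Let $i_0<i_1<\cdots$ be the indices of the occupied slots. By (F) and (R2), a stretch of $I$ without inner visits has length at most $Cl^2\log^2n$. There are therefore at least $n^{\eta/2}$ occupied slots. Step 1 gives
\[
i_{m+4J}-i_m+1>w/\tau\ge cn^{2\eta}/\log^4n .
\]
So among any $4J$ consecutive gaps $i_m-i_{m-1}$, one is at least $n^\eta$. In particular, at least $J$ of the first $4J^2$ gaps are that large.

Let $D=C_1\sqrt\tau\log n$, with $C_1$ a large constant. Call two indices $i<i'$ \emph{linked} if $i'=i+1$, or if one of the walks $A=A^\pm$ has the following properties on $[a,a']=[(i+1)\tau,i'\tau]$:
\begin{enumerate}
\item[(a)] $A(a)$ is within $D$ of the maximum or the minimum of $A$ on $[a,a']$;
\item[(b)] the same holds for $A(a')$;
\item[(c)] $A(a')-A(a)$ is within $D$ of $0$, $l$ or $-l$.
\end{enumerate}
Consecutive occupied slots are linked. Indeed, between consecutive inner visits, $|y_1|$ follows one walk by (F) and remains in $[0,l+C\nu]$. At an inner visit it is within $\Lambda+C\nu$ of $0$ or $l$. The times $a$ and $a'$ are at most $\tau$ steps from the two inner visits that enclose them. By (R2), $|y_1|$ is then within $C\sqrt\tau\log n$ of $0$ or $l$ at both times. This gives (a)--(c).

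We now estimate the probability that two fixed indices with $i'>i+1$ are linked. Split $[a,a']$ into thirds. Property (a) keeps the walk above $A(a)-D$, or below $A(a)+D$, on the first third. Property (b) does the same for the reversed walk on the last third. Given the increments in these two thirds, (c) confines the increment over the middle third to three intervals of length $2D$. Three applications of (R1) give
\[
\Prob(i\text{ and }i'\text{ are linked})\le C\Big(\frac D{\sqrt{a'-a}}\Big)^3\le\frac{C\log^3n}{(i'-i)^{3/2}} .
\]
The final bound is trivially valid for $i'=i+1$ as well.

The links of a fixed chain involve disjoint time intervals, so they are independent. Sum over the first index, over the positions of the long gaps, and over the lengths of all gaps. The probability that there is a chain of $4J^2$ links, with at least $J$ gaps of size at least $n^\eta$, is at most
\[
(n+1)\,(C\log^3n)^{4J^2}\,n^{-\eta J/2}\le n^{-3}
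\]
for large $n$. Together with Step 1 and (R2), this bounds the probability of failure for the given $l$ by $3n^{-3}$. Summing over $l\le\sqrt n$ completes the proof.
\end{proof}

\end{document}
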